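\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bpi}{\bar{\pi}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\IM}{I_{\mathrm{MStein}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Descent Lemma for Mirrored Stein Variational
Gradient Descent under $(L_0,L_1)$-Smoothness}
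\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Richt\'arik proved that Mirrored Stein Variational Gradient Descent
(MSVGD), in the population limit and with an explicit constant step-size,
decreases the KL divergence when the mirrored potential is $(L_0,L_1)$-smooth.
We give a short, self-contained proof of this theorem for their whole range of
step-sizes. It comes down to integrating two pointwise inequalities. The KL
divergence is never differentiated, and no transportation inequality is quoted.
A second use of the first inequality gives a descent lemma that needs no tail or
growth assumption.
\end{abstract}

\section{Introduction}

To minimize a function $F$ over a convex set $\Omega\subset\R^d$, mirror descent
\cite{NY} passes to the unconstrained variable $x=\nabla\Psi(\theta)$, where
$\Psi$ is strongly convex, and iterates
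\[
\nabla\Psi(\theta_{n+1})=\nabla\Psi(\theta_n)-\gamma\nabla F(\theta_n).
\]
MSVGD \cite{SLM} uses the same device to sample from a distribution $\pi$ on
$\Omega$. It runs Stein Variational Gradient Descent (SVGD) \cite{LW} on the
mirrored target $\bpi=\nabla\Psi_\#\pi\propto e^{-V}$. The main theorem of Sun
and Richt\'arik \cite[Theorem~1]{SR} gives a step-size, fixed before the
algorithm is run, for which every iteration of the population limit lowers the
KL divergence. The Hessian of $V$ may be unbounded.

Their proof joins consecutive iterates by a curve of measures, differentiates the
KL divergence twice along it, and estimates the second derivative through the
inverse Jacobian of the transport map. It also imports two results: a growth
lemma for $\nabla V$ from \cite{SKR}, and the transportation inequality of Bolley
and Villani \cite{BV}. This note proves the same theorem without the curve and
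without importing either result. Beyond calculus, linear algebra and the
reproducing property, it uses only the classical inequalities of Gr\"onwall,
Young, Pinsker and Minkowski.

\subsection{Related work}

Liu \cite{Liu} proved the first descent lemma for SVGD, for Lipschitz $\nabla V$
and step-sizes that depend on the iterates, and \cite{SLM} adapted it to MSVGD.
His method, a change of variables followed by a bound on a log-determinant, is
the one we return to. The argument by a curve of measures comes from Korba et
al.\ \cite{KSALG} and is used in \cite{SSR,SKR,SR}. Salim, Sun and Richt\'arik
\cite{SSR} stated the one-step bound for a general direction in the kernel space,
and removed the dependence on the iterates by an induction, which we keep. Sun,
Karagulyan and Richt\'arik \cite{SKR} extended this to the $(L_0,L_1)$-smoothness
condition of \cite{ZHSJ}. Upper bounds such as \eqref{eq:V} below are standard
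for that condition; see \cite{ZJFW,VRNSS}.

The step-size in \cite{SR} contains the constant of Bolley and Villani, so we
have to recover that constant. The weighted Pinsker inequality
\eqref{eq:weighted} is a version of theirs, and its combination with a maximal
coupling also follows \cite{BV}. Convex duality is a familiar tool for such
bounds \cite{BV,GL}. Our derivation is short because it cuts the weight at one
level and leaves the bounded part to the ordinary Pinsker inequality.

Recently Liu, Ghosh, Lu and Nowicki \cite{LGLN} analyzed SVGD with no
transportation inequality, by bounding $\EE\norm{\nabla V}$ and the Stein
discrepancy in terms of the KL divergence; see also \cite[Lemma~C.3]{AC}. They
assume a uniform upper bound on the curvature of $V$. This excludes
$V(x)=\norm{x}^4$, so their result does not contain the theorem of \cite{SR}. Our
Lemma~\ref{lem:free} is a bound of the same kind under $(L_0,L_1)$-smoothness.

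\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Theorem~1]{SR} with its assumptions and step-size condition
unchanged. A pointwise bound on a log-density replaces the calculus along a curve
of measures.
\item We obtain the moment bound behind the step-size directly, from Pinsker's
inequality and one application of Young's inequality.
\item As a by-product, we show that with a different constant step-size the tail
and growth assumptions can both be dropped.
\end{itemize}

\subsection{Paper structure}

Section~\ref{sec:prelim} defines the algorithm, Section~\ref{sec:assump} lists
the assumptions, Section~\ref{sec:main} states the results and
Section~\ref{sec:concl} concludes. Appendices~\ref{app:prop}--\ref{app:main}
contain the entire proof of the main theorem. Appendix~\ref{app:free} proves the
by-product, on which the main theorem does not depend.

\section{Preliminaries}\label{sec:prelim}

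\subsection{Notations}

The Euclidean, operator and Hilbert--Schmidt norms are $\norm{\cdot}$,
$\norm{\cdot}_\op$ and $\norm{\cdot}_\HS$. A vector field $v$ has Jacobian $Jv$
and divergence $\dv v=\tr Jv$. We write $\Id$ for the identity, $t_+=\max\{t,0\}$,
and $T_\#\rho$ for the image of a measure $\rho$ under a map $T$. A measure and
its density share one symbol.

\subsection{KL Divergence and Couplings}

For probability measures $\rho,\nu$ on $\R^d$, let
$\KL(\rho\mid\nu)=\int\log(\rho/\nu)\,d\rho$ if $\rho\ll\nu$, and $+\infty$
otherwise. Pinsker's inequality says that
$\int|\rho-\nu|\,dx\le\sqrt{2\KL(\rho\mid\nu)}$. A \emph{maximal coupling} of two
densities is a pair $X\sim\rho$, $Y\sim\nu$ that puts the common mass
$\min\{\rho,\nu\}$ on the event $\{X=Y\}$. Restricted to $\{X\ne Y\}$, the laws of
$X$ and $Y$ are then $(\rho-\nu)_+$ and $(\nu-\rho)_+$. The Wasserstein distance
appears only as a name for a moment:
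$W_p(\rho,\delta_0)=(\int\norm{x}^p\,d\rho)^{1/p}$.

\subsection{Mirrored Stein Variational Gradient Descent (MSVGD)}

As in \cite{SR}, $\nabla\Psi$ is a diffeomorphism from the interior of $\Omega$
onto $\R^d$, with inverse $\nabla\Psi^*$. A bar marks an object moved to $\R^d$:
$\bmu=\nabla\Psi_\#\mu$ for a measure and $\bar h=h\circ\nabla\Psi^*$ for a
function. Thus $\KL(\mu\mid\pi)=\KL(\bmu\mid\bpi)$.

Let $\cH_0$ be the reproducing kernel Hilbert space of a kernel $k$ on $\Omega$.
Put $\cH=\cH_0^d$ and $\Phi(x)=k(\nabla\Psi^*(x),\cdot)\in\cH_0$. For $h\in\cH$
the reproducing property reads
\begin{equation}\label{eq:repr}
\bar h_i(x)=\inner{h_i}{\Phi(x)}_{\cH_0},\qquad
\partial_j\bar h_i(x)=\inner{h_i}{\partial_j\Phi(x)}_{\cH_0}.
\end{equation}
The MSVGD direction, the Mirrored Stein Fisher information and the population
limit iteration are
\begin{equation}\label{eq:def}
g_\mu=\int(\nabla V\,\Phi-\nabla\Phi)\,d\bmu\in\cH,\qquad
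\IM(\mu\mid\pi)=\norm{g_\mu}_\cH^2,\qquad
\bmu_{n+1}=(\Id-\gamma\bar g_{\mu_n})_\#\bmu_n .
\end{equation}
We will see that this integral converges at every iterate. By \eqref{eq:repr},
\begin{equation}\label{eq:stein}
\inner{g_\mu}{h}_\cH=\int\big(\inner{\nabla V}{\bar h}-\dv\bar h\big)\,d\bmu
\qquad(h\in\cH).
\end{equation}

In \cite{SR} the direction is first introduced as
$\int k(\theta,\cdot)\nabla^2\Psi(\theta)^{-1}\nabla\log(\mu/\pi)(\theta)\,d\mu(\theta)$.
When this integral is defined, it is the same element of $\cH$. Indeed, by the
chain rule its inner product with $h$ is
$\int\inner{\nabla\log(\bmu/\bpi)}{\bar h}\,d\bmu$, which differs from
\eqref{eq:stein} by $\int\dv(\bmu\bar h)\,dx=0$. The form \eqref{eq:def} requires
no smoothness of $\mu$.

\section{Assumptions}\label{sec:assump}

The following are Assumptions 1--4 and 6 of \cite{SR}, with the differentiability
that is implicit there written out. The first three concern the mirror function,
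the kernel and the smoothness of $V$.

\begin{assumption}\label{a:mirror}
$\Psi$ is $K$-strongly convex and $\nabla\Psi$ has range $\R^d$. In particular,
$\norm{\nabla^2\Psi^*}_\op\le1/K$.
\end{assumption}

\begin{assumption}\label{a:kernel}
The map $\theta\mapsto k(\theta,\cdot)\in\cH_0$ is differentiable, and for some
$B_1,B_2>0$ we have $\norm{k(\theta,\cdot)}_{\cH_0}\le B_1$ and
$\norm{\partial_{\theta_i}k(\theta,\cdot)}_{\cH_0}\le B_2$ for all $\theta$ and
$i$.
\end{assumption}

\begin{assumption}\label{a:smooth}
$V$ is twice differentiable, and for some $L_0,L_1\ge0$ and all $x\in\R^d$,
\[
\norm{\nabla^2V(x)}_\op\le\ell(x):=L_0+L_1\norm{\nabla V(x)}.
\]
\end{assumption}

The last two restrict the tails of $\bpi$ and the growth of $\nabla V$, with a
common exponent $p\ge1$.

\begin{assumption}\label{a:tail}
$\int e^{s\norm{x-x_0}^p}d\bpi(x)<\infty$ for some $x_0\in\R^d$ and $s>0$.
Equivalently,
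\[
C_{\bpi,p}:=2\inf_{x_0\in\R^d,\ s>0}
\left(\frac1s\Big(\frac32+\log\int e^{s\norm{x-x_0}^p}d\bpi(x)\Big)\right)^{1/p}
<\infty .
\]
\end{assumption}

\begin{assumption}\label{a:growth}
$\norm{\nabla V(x)}\le C_p(\norm{x}^p+1)$ for some constant $C_p$ and all
$x\in\R^d$.
\end{assumption}

\section{Main Theory}\label{sec:main}

Throughout, we write
\[
b=\frac{B_2d}{K},\qquad H=\KL(\mu_0\mid\pi),\qquad
G_p(t)=t^{1/p}+(t/2)^{1/(2p)}.
\]
We take $H<\infty$, since otherwise the condition of \cite{SR} allows no positive
step-size. The first statement bounds the effect of any small displacement on the
KL divergence. It involves neither the kernel nor the mirror map.

\begin{proposition}\label{prop:step}
Let Assumption~\ref{a:smooth} hold and let $\alpha>1$. Let $v:\R^d\to\R^d$ be
differentiable, with $L_1\norm{v}\le1$ and $\norm{Jv}_\op\le1-1/\alpha$
everywhere, and set
\[
D_v=-\inner{\nabla V}{v}+\dv v+(e-2)\,\ell\,\norm{v}^2+\frac\alpha2\norm{Jv}_\HS^2 .
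\]
If $\KL(\rho\mid\bpi)$ and $\int(D_v)_+\,d\rho$ are finite, then
\[
\KL\big((\Id-v)_\#\rho\mid\bpi\big)\le\KL(\rho\mid\bpi)+\int D_v\,d\rho .
\]
\end{proposition}

To apply it to MSVGD we need to control the direction $g_\mu$ and the mean of
$\norm{\nabla V}$.

\begin{lemma}\label{lem:kernel}
Let Assumptions~\ref{a:mirror} and~\ref{a:kernel} hold and let
$\int\norm{\nabla V}\,d\bmu\le R<\infty$. Then $g=g_\mu$ is well defined, and for
all $x$,
\[
\norm{g}_\cH\le B_1R+b,\qquad
\norm{\bar g(x)}\le B_1\norm{g}_\cH,\qquad
\norm{J\bar g(x)}_\HS\le b\norm{g}_\cH .
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
Let Assumptions~\ref{a:tail} and~\ref{a:growth} hold. If
$\KL(\rho\mid\bpi)\le H$, then
\[
\int\norm{\nabla V}\,d\rho\le
R_0:=C_p\big(2C_{\bpi,p}G_p(H)+W_p(\bmu_0,\delta_0)\big)^p+C_p<\infty .
\]
\end{lemma}

Fix any $\alpha>1$. In terms of $b$, the step-size function $M$ of \cite{SR} is
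given by
\begin{equation}\label{eq:M}
\frac1{M(R)}=\max\Big\{B_1L_1(B_1R+b),\ \
\frac{\alpha b(B_1R+b)}{\alpha-1},\ \
\alpha^2b^2+(e-1)B_1^2(L_0+L_1R)\Big\}.
\end{equation}
The next statement is \cite[Theorem~1]{SR}.

\begin{theorem}[Descent lemma]\label{thm:main}
Let Assumptions~\ref{a:mirror}--\ref{a:growth} hold and let
$0<\gamma\le M(R_0)$. Then for every $n\ge0$,
\begin{equation}\label{eq:descent}
\KL(\mu_{n+1}\mid\pi)-\KL(\mu_n\mid\pi)\le-\frac\gamma2\,\IM(\mu_n\mid\pi).
\end{equation}
\end{theorem}

Summing \eqref{eq:descent} and using $\KL\ge0$ gives the rate of convergence.

\begin{corollary}[Convergence]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, for every $n\ge1$,
\begin{equation}\label{eq:rate}
\frac1n\sum_{j=0}^{n-1}\IM(\mu_j\mid\pi)\le\frac{2H}{n\gamma}.
\end{equation}
\end{corollary}

\begin{remark}
The proof allows somewhat larger steps. It works verbatim with
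$b=B_2\sqrt d/K$, and with $\alpha b^2+2(e-2)B_1^2(L_0+L_1R)$ as the last entry
of \eqref{eq:M}.
\end{remark}

\subsection{Results without Tail or Growth Assumptions}

Assumptions~\ref{a:tail} and~\ref{a:growth} enter only through
Lemma~\ref{lem:moment}. Proposition~\ref{prop:step} supplies a substitute for that
lemma. If $\norm{\nabla V}$ were too large on average, one clipped gradient step
would make the KL divergence negative.

\begin{lemma}\label{lem:free}
Let Assumption~\ref{a:smooth} hold. If $\KL(\rho\mid\bpi)\le H$, then
\[
\int\norm{\nabla V}\,d\rho\le R_1:=2\sqrt{L_0(H+d)}+4L_1(H+d).
\]
\end{lemma}

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{a:mirror}--\ref{a:smooth} hold and let
$0<\gamma\le M(R_1)$. Then \eqref{eq:descent} and \eqref{eq:rate} hold.
\end{theorem}

For fixed $\alpha,B_1,b,L_0,L_1$ and $\gamma=M(R_1)$, the average in
\eqref{eq:rate} is therefore at most $\varepsilon$ after
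$\mathcal O(H(H+d)/\varepsilon)$ iterations. Theorem~\ref{thm:free} applies, for
example, to $V(x)=\cosh x$ on $\R$, which is outside the assumptions of
\cite{SR,SKR,LGLN}. It complements Theorem~\ref{thm:main} and does not replace
it, because $R_1$ can exceed $R_0$ when $L_0$ or $L_1$ is large.

\section{Conclusion}\label{sec:concl}

The descent lemma of \cite{SR}, with its exact step-size, follows from a pointwise
bound on the change of a log-density and a pointwise form of Young's inequality.
The first bound is not tied to the kernel, and for this reason it also yields a
descent lemma in which the target is only assumed to be $(L_0,L_1)$-smooth. Like
the results of \cite{SR}, ours concern the population limit and say nothing about
finitely many particles.

\appendix
\part*{Appendix}

\section{Proof of Proposition~\ref{prop:step}}\label{app:prop}

Since $v$ is a contraction, $T=\Id-v$ is a bi-Lipschitz bijection of $\R^d$. The
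change of variables formula gives, for $\rho$-almost every $x$, with $v=v(x)$ and
$A=Jv(x)$,
\begin{equation}\label{eq:cov}
\log\frac{T_\#\rho}{\bpi}(T(x))-\log\frac{\rho}{\bpi}(x)
=V(x-v)-V(x)-\log\det(\Id-A).
\end{equation}
For $j\ge2$ we have $|\tr A^j|\le\norm{A}_\HS^2\norm{A}_\op^{j-2}$, and
$\sum_{j\ge2}\norm{A}_\op^{j-2}\le\alpha$. Hence
\begin{equation}\label{eq:det}
-\log\det(\Id-A)=\sum_{j\ge1}\frac{\tr A^j}{j}\le\tr A+\frac\alpha2\norm{A}_\HS^2 .
\end{equation}
By Assumption~\ref{a:smooth} and $L_1\norm v\le1$, we have
$\ell(x-tv)\le\ell(x)+\int_0^t\ell(x-rv)\,dr$. Gr\"onwall's inequality gives
$\ell(x-tv)\le e^t\ell(x)$, so by Taylor's formula
\begin{equation}\label{eq:V}
V(x-v)-V(x)+\inner{\nabla V(x)}{v}
\le\ell(x)\norm v^2\int_0^1(1-t)e^t\,dt=(e-2)\,\ell(x)\norm v^2 .
\end{equation}
By \eqref{eq:det} and \eqref{eq:V}, the right side of \eqref{eq:cov} is at most
$D_v(x)$. Integrating against $\rho$ proves the claim. \qed

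\section{Lemmas}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kernel}}]
We have $\norm{\Phi(x)}_{\cH_0}\le B_1$. By the chain rule,
$\nabla\Phi(x)=\nabla^2\Psi^*(x)\nabla_\theta k(\theta,\cdot)$ at
$\theta=\nabla\Psi^*(x)$, so $\norm{\nabla\Phi(x)}_\cH\le B_2\sqrt d/K\le b$. The
first bound is now the triangle inequality in \eqref{eq:def}. The other two are
the Cauchy--Schwarz inequality in \eqref{eq:repr}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moment}}]
If $H=0$, then $\rho=\bmu_0=\bpi$ and the claim is immediate, so let $H>0$. Take
any $x_0$ and $s$ as in Assumption~\ref{a:tail}, and put
\[
\varphi(x)=s\norm{x-x_0}^p,\qquad
\Lambda=\log\int e^\varphi\,d\bpi\ge0,\qquad
u=(\varphi-\Lambda)_+,\qquad f=\rho/\bpi .
\]
Young's inequality $tf\le f\log f-f+e^t$, with $t=\pm\tau u$ and
$\tau=\min\{1,\sqrt H\}$, gives pointwise
\[
\tau u\,|f-1|\le(f\log f-f+1)+\sum_{j\ge2}\frac{(\tau u)^j}{j!}
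\le(f\log f-f+1)+\tau^2e^{\varphi-\Lambda}.
\]
Integrating against $\bpi$, we get
$\int u\,|\rho-\bpi|\,dx\le H/\tau+\tau\le H+2\sqrt H$. Since
$\varphi\le\Lambda+u$, Pinsker's inequality yields
\begin{equation}\label{eq:weighted}
\int\varphi\,|\rho-\bpi|\,dx\le\Lambda\sqrt{2H}+H+2\sqrt H
\le2\Big(\frac32+\Lambda\Big)\big(H+\sqrt{H/2}\big)
\le2\Big(\frac32+\Lambda\Big)G_p(H)^p .
\end{equation}
The same bound holds with $\bmu_0$ in place of $\rho$. In particular
$W_p(\bmu_0,\delta_0)$ and $R_0$ are finite.

Let $X\sim\rho$ and $Y\sim\bmu_0$ be maximally coupled. Using
$\norm{X-Y}^p\le2^{p-1}(\varphi(X)+\varphi(Y))/s$ on the event $\{X\ne Y\}$, and
then \eqref{eq:weighted} for both measures,
\[
\EE\norm{X-Y}^p\le\frac{2^{p-1}}s\int\varphi\,|\rho-\bmu_0|\,dx
\le\frac{2^{p+1}}s\Big(\frac32+\Lambda\Big)G_p(H)^p .
\]
The infimum of the right side over $x_0$ and $s$ is $2C_{\bpi,p}^pG_p(H)^p$. By
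Minkowski's inequality,
$(\EE\norm X^p)^{1/p}\le2C_{\bpi,p}G_p(H)+W_p(\bmu_0,\delta_0)$, and
Assumption~\ref{a:growth} finishes the proof.
\end{proof}

\section{Main Theory}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Suppose that $\KL(\mu_n\mid\pi)\le H$, as is the case for $n=0$. By
Lemma~\ref{lem:moment}, $\int\norm{\nabla V}\,d\bmu_n\le R_0$. Put $g=g_{\mu_n}$
and $v=\gamma\bar g$. Lemma~\ref{lem:kernel} and the first two entries of
\eqref{eq:M} give
\[
L_1\norm v\le\gamma B_1L_1(B_1R_0+b)\le1,\qquad
\norm{Jv}_\op\le\gamma b(B_1R_0+b)\le1-1/\alpha .
\]
As $v$ and $Jv$ are bounded, $D_v$ is $\bmu_n$-integrable, and
Proposition~\ref{prop:step} applies. By \eqref{eq:stein}, the first two terms of
$D_v$ integrate to $-\gamma\norm g_\cH^2$. Lemma~\ref{lem:kernel} bounds the other
two, so
\[
\KL(\mu_{n+1}\mid\pi)-\KL(\mu_n\mid\pi)
\le-\gamma\norm g_\cH^2
+\frac{\gamma^2}2\Big[2(e-2)B_1^2(L_0+L_1R_0)+\alpha b^2\Big]\norm g_\cH^2 .
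\]
Since $2(e-2)\le e-1$ and $\alpha\le\alpha^2$, the last entry of \eqref{eq:M}
shows that the bracket is at most $1/\gamma$. This proves \eqref{eq:descent} at
step $n$. In particular $\KL(\mu_{n+1}\mid\pi)\le H$, and the theorem follows by
induction.
\end{proof}

\section{The Case without Tail or Growth Assumptions}\label{app:free}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:free}}]
We may assume $L_0>0$, by increasing $L_0$ and passing to the limit. Take
$v=\nabla V/(2\ell)$, the smoothly clipped gradient step studied in
\cite{Getal,VRNSS}. Clearly $L_1\norm v\le1$. The map
$z\mapsto z/(L_0+L_1\norm z)$ is differentiable. At $z=\nabla V(x)$ its Jacobian
is symmetric, with eigenvalues in $\{1/\ell(x),\,L_0/\ell(x)^2\}$, and so has norm
at most $1/\ell(x)$. Assumption~\ref{a:smooth} then gives $\norm{Jv}_\op\le1/2$.
With $\alpha=2$ in Proposition~\ref{prop:step}, and using $e-2\le1$,
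\[
D_v\le-\frac{\norm{\nabla V}^2}{2\ell}+\frac d2
+\frac{\norm{\nabla V}^2}{4\ell}+\frac d4
\le d-\frac{\norm{\nabla V}^2}{4\ell}.
\]
Since $\KL((\Id-v)_\#\rho\mid\bpi)\ge0$, the proposition yields
\[
\int\frac{\norm{\nabla V}^2}{\ell}\,d\rho\le Q:=4(H+d).
\]
The function $t^2/(L_0+L_1t)$ grows at least linearly as $t\to\infty$, so
$r=\int\norm{\nabla V}\,d\rho$ is finite. The Cauchy--Schwarz inequality gives
$r^2\le Q\int\ell\,d\rho=Q(L_0+L_1r)$. Hence $r\le\sqrt{QL_0}+QL_1=R_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:free}}]
Repeat Appendix~\ref{app:main} with Lemma~\ref{lem:free} and $R_1$ in place of
Lemma~\ref{lem:moment} and $R_0$. This gives \eqref{eq:descent}, and summing gives
\eqref{eq:rate}.
\end{proof}

\end{document}
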